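\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\title{Complexity-Preserving Cellular Automata over Arbitrary Computable Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{prop}{Proposition}
\newtheorem{deff}{Definition}
\newtheorem{theor}{Theorem}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\Ex}{\mathbb{E}}
\begin{document}
\begin{abstract}
Let $G$ be an infinite computable group, not necessarily amenable, and let asymptotic Kolmogorov complexity be measured along any sequence of finite sets with $|F_n|\to\infty$ and $C(F_n)=o(|F_n|)$. We determine all cellular automata on a full shift that preserve it. They are the compositions of a translation preserving upper density with a surjective automaton whose memory set lies in the asymptotic stabilizer of the sequence. For F\o lner sequences this is a theorem of Alpeev, and along every other such sequence some bijective automaton changes complexity. If the sequence is computable and $|F_n|/\log n\to\infty$, we also find the exact factor by which an automaton can multiply complexity, and we deduce that the Garden of Eden theorem holds over $G$ for the automata that never increase complexity.
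\end{abstract}
\maketitle
keywords: Kolmogorov complexity, cellular automata, Garden of Eden theorem, non-amenable groups

\section{Introduction}

Let $G$ be an infinite computable group and let $A$ be a finite alphabet with at least two letters. Fix a sequence $\{F_n\}$ of finite subsets of $G$ which is \emph{modest}, meaning that $|F_n|\to\infty$ and $C(F_n)=o(|F_n|)$. The asymptotic complexity of a configuration $x\in A^G$ is
\[
 hc(x)=\limsup_{n\to\infty}\frac{C(x|_{F_n})}{|F_n|}.
\]
No invariance is required of the sets $F_n$. They may be balls in a free group, boxes in a subgroup, or sparse sets of integers. We ask which cellular automata $\tau:A^G\to A^G$ satisfy $hc(\tau(x))=hc(x)$ for all $x$.

Alpeev \cite{A12} answered this when $G$ is amenable and $\{F_n\}$ is a F\o lner sequence. In that case preservation of $hc$ is equivalent to each of the three conditions of the Garden of Eden theorem \cite{CMS,CAG}: surjectivity, pre-injectivity, and maximal entropy of the image. Later, Brudno's theorems on complexity and entropy were extended to amenable groups \cite{Mo,A18}, and the Garden of Eden theorem was extended to classes of expansive actions of amenable groups \cite{Li,Do}. These results rely on F\o lner sets, and each of the two implications between surjectivity and pre-injectivity fails, for a suitable alphabet, over every non-amenable group \cite{B10,B19}. The closest work we know on other sequences concerns the Besicovitch pseudodistance: Capobianco, Guillon and No\^us \cite{CGN} relate its translation invariance to the F\o lner property. Also related is the result of Salo and T\"orm\"a \cite{ST} that an automaton on $A^{\mathbb Z}$ which does not increase this pseudodistance has a one-element memory set.

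We remove both amenability and the F\o lner condition from Alpeev's theorem. The answer involves two subgroups of $G$. The first, $H$, consists of the elements $g$ with $|F_ng\,\Delta\,F_n|=o(|F_n|)$, and it is always amenable. The second, $N$, consists of the right translations that preserve upper density along $\{F_n\}$. Our main result, theorem \ref{main}, says that for every modest sequence \emph{an automaton preserves $hc$ if and only if it is surjective and has a memory set inside a coset $Hs$ with $s\in N$}. Here surjectivity may be replaced by pre-injectivity or by maximal entropy of the image. For a F\o lner sequence $H=N=G$, and we recover the theorem of \cite{A12}. For any other modest sequence some bijective automaton fails to preserve $hc$.

We can say more when $\{F_n\}$ is computable and $|F_n|/\log n\to\infty$. For a non-constant automaton, the best constant in the inequality $hc(\tau(x))\leq\lambda\, hc(x)$ then depends only on the minimal memory set, and we express it through densities (theorem \ref{factor}). Along the balls of a free group of rank $r\geq2$ it equals $(2r-1)^R$, where $R$ is the radius of the automaton. It follows that, for such sequences, surjectivity and pre-injectivity are equivalent for the automata that never increase complexity, whether or not the group is amenable (theorem \ref{eden}).

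In section \ref{groups} we introduce $H$ and $N$ and prove the combinatorial facts about modest sequences, chiefly that an inequality between densities yields an efficient multiple covering. In section \ref{kolmogorov} such coverings are turned into bounds on complexity. Section \ref{automata} treats cellular automata and gives a criterion for a memory set to lie in one coset. In section \ref{asymptotic} we add sparse random noise to a computable configuration, so that complexity records which input sites are seen by which output sites. The three theorems are proved at the end of that section.

\section{Computable groups and modest sequences}\label{groups}

As in \cite{A12}, the underlying set of $G$ is $\mathbb N$ and multiplication is computable. The identity is denoted by $e$, and $\log$ is the binary logarithm.

\begin{deff}
A sequence $\{F_n\}$ of non-empty finite subsets of $G$ is modest if $|F_n|\to\infty$ and $C(F_n)=o(|F_n|)$. It is effective if it is computable and $|F_n|/\log n\to\infty$.
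\end{deff}

For F\o lner sequences the first notion comes from \cite{A12}, and the second condition is used in \cite{Mo}. An effective sequence is modest, since $C(F_n)\leq\log n+O(1)$. All our proofs relativize. Thus, with complexity taken relative to a suitable oracle, they apply to every countably infinite group and every sequence with $|F_n|/\log n\to\infty$.

\emph{A modest sequence is fixed for the rest of the paper.} Deleting repeated terms changes none of the quantities we consider and preserves effectiveness, so we assume that the $F_n$ are distinct.

We will use the bounded differences inequality \cite{McD}. If a function of $k$ independent random variables changes by at most $c$ when one variable is changed, then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(kc^2))$.

\begin{prop}\label{lln}
Let $\xi_g\in\{0,1\}$, $g\in G$, be independent random variables, and let $S\subset G$ be finite and non-empty. Then almost surely $\sum_{g\in F_nS}(\xi_g-\Ex\xi_g)=o(|F_n|)$.
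\end{prop}

\begin{proof}
As observed in \cite[proposition 3.1]{A18}, $\sum_n2^{-c|F_n|}<\infty$ for every $c>0$. Indeed, $c|F_n|\geq 2C(F_n)$ for large $n$, and at most $2^j$ sets have complexity $j$. It remains to apply the bounded differences inequality and the Borel--Cantelli lemma.
\end{proof}

For $\varphi:G\to[0,1]$ and a finite set $F$ write $\varphi(F)=\sum_{g\in F}\varphi(g)$. For a finite non-empty $S\subset G$ put
\[
 d_S(\varphi)=\limsup_{n\to\infty}\frac{\varphi(F_nS)}{|F_n|},\qquad d=d_{\{e\}}.
\]
We identify sets with their indicator functions, so $d(E)$ is the upper density of $E$.

\begin{deff}
The asymptotic stabilizer $H$ and the density stabilizer $N$ of the sequence are
\begin{align*}
 H&=\{g\in G: |F_ng\,\Delta\,F_n|=o(|F_n|)\},\\
 N&=\{g\in G: d(Eg)=d(E)\text{ for all }E\subset G\}.
\end{align*}
We denote by $\kappa(S)$ the least real $\lambda$ such that $d_S(E)\leq\lambda\, d(E)$ for all $E\subset G$. If there is no such $\lambda$, we put $\kappa(S)=\infty$.
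\end{deff}

Clearly $H\subset N$ are subgroups, and $H=G$ exactly when the sequence is F\o lner. Taking $E=G$ gives $\kappa(S)\geq\limsup|F_nS|/|F_n|\geq1$. Since $d_{\{s\}}(E)=d(Es^{-1})$, we have
\begin{equation}\label{N}
 s\in N\iff\kappa(\{s\})=\kappa(\{s^{-1}\})=1.
\end{equation}
The last part of the next proposition is a variant of a result of \cite{CGN}.

\begin{prop}\label{stabilizer}
Let $S\subset G$ be finite and non-empty.
\begin{enumerate}
\item The group $H$ is amenable.
\item If $|F_nS|=|F_n|+o(|F_n|)$, in particular if $\kappa(S)=1$, then $S\subset Hs$ for every $s\in S$.
\item If $F_1\subset F_2\subset\dots$ and $\kappa(S)=1$, then $S\subset H$. Hence $N=H$ for increasing sequences.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $T$ be a set of representatives of the left cosets of $H$. For $B\subset H$ take the limit of $|TB\cap F_n|/|F_n|$ along a fixed non-principal ultrafilter. This defines a right-invariant finitely additive probability measure on $H$.

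(2) For $s,t\in S$ the sets $F_ns$ and $F_nt$ have $|F_n|$ elements each and lie in $F_nS$. So $|F_nts^{-1}\Delta F_n|=|F_nt\,\Delta\,F_ns|=o(|F_n|)$.

(3) Suppose $s\in S\setminus H$. Choose $n_1<n_2<\dots$ so that the sets $E_k=F_{n_k}s\setminus F_{n_k}$ satisfy $|E_k|/|F_{n_k}|\to v>0$ and $\sum_{j<k}|E_j|=o(|F_{n_k}|)$. Their union $E$ has $d_S(E)\geq v$. If $n_k\leq m<n_{k+1}$, then $F_m$ misses all $E_j$ with $j>k$, and $|F_m|\geq|F_{n_k}|+|F_m\cap E_k|$. Therefore $d(E)\leq v/(1+v)$, and $\kappa(S)>1$.
\end{proof}

Here are two examples. In $\mathbb Z$ take $F_n=\{n+j^2:1\leq j\leq n\}$. The gaps between squares tend to infinity, so $H=\{0\}$. On the other hand $F_n+1$ and $F_{n+1}$ differ by one point, so $N=\mathbb Z$.

Next, let $F_n$ be the ball of radius $n$ in the free group of rank $r\geq2$, and put $q=2r-1$. If a longest element $s$ of $S$ has length $R$, then $\kappa(S)=q^R$. The upper bound follows from $F_nS\subset F_{n+R}$. For the lower bound, let $E_n$ be the set of elements of $F_ns$ of length $n+R$. The ratio $|E_n|/|F_n|$ has a limit $v>0$, and $E=\bigcup_kE_{2^k}$ satisfies $d_S(E)\geq v$ and $d(E)=vq^{-R}$. In particular $H=N=\{e\}$.

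The following gliding hump construction lets us combine finitely supported functions without increasing their density.

\begin{prop}\label{hump}
Let $S\subset G$ be finite and non-empty, and let $I$ be an infinite set of indices. There are $n_1<n_2<\dots$ in $I$ and pairwise disjoint sets $Q_k\subset F_{n_k}S\setminus\{0,\dots,k\}$ such that:
\begin{enumerate}
\item $|F_{n_k}S\setminus Q_k|=o(|F_{n_k}|)$;
\item if functions $\varphi_k:G\to[0,1]$ vanish outside $Q_k$, and for some $\beta$ and $m_0$ we have $\varphi_k(F_m)\leq\beta|F_m|$ for all $k$ and all $m\geq m_0$, then $d(\sum_k\varphi_k)\leq\beta$.
\end{enumerate}
If $\{F_n\}$ is effective and $I$ is decidable, then $n_k$ and $Q_k$ can be computed from $k$.
\end{prop}

\begin{proof}
Put $n_0=M_0=0$. At step $k$ let $P_k=\bigcup_{j<k}Q_j$, and choose $M_k>M_{k-1}$ such that $|F_m|\geq k|P_k|$ for all $m>M_k$. Put
\[
 U_k=\{0,\dots,k\}\cup P_k\cup F_1\cup\dots\cup F_{M_k}.
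\]
Let $n_k$ be the least $n\in I$ with $n>n_{k-1}$ and $|F_n|\geq k|U_k|$, and let $Q_k=F_{n_k}S\setminus U_k$. Then (1) holds. If $M_k<m\leq M_{k+1}$, then $F_m$ misses all $Q_j$ with $j>k$, and $|P_k|\leq|F_m|/k$. This gives (2). In the effective case $|F_m|\geq\log m$ beyond some fixed index, so a suitable $M_k$ can be computed.
\end{proof}

We now show that $\kappa(S)$ bounds the cost of covering $F_nS$ by members of the sequence. The second half of the proof is the usual exponential weights method for covering problems, see \cite{PST}.

\begin{prop}\label{cover}
Let $\lambda=\kappa(S)<\infty$ and $0<\eta<1$. There is an integer $l\geq1$ with the following property. For every $m_0$ and all sufficiently large $n$ there is a list $T_1,\dots,T_r$ of sets from $\{F_m:m\geq m_0\}$, repetitions allowed, such that
\[
 \sum_i|T_i|\leq\frac{\lambda l|F_n|}{(1-\eta)^3},
\]
and at most $\eta|F_n|$ points of $F_nS$ belong to fewer than $l$ members of the list.
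\end{prop}

\begin{proof}
The inequality $d_S(\varphi)\leq\lambda d(\varphi)$ holds for every $\varphi:G\to[0,1]$. To see this, put each $g$ into a random set independently with probability $\varphi(g)$, and use proposition \ref{lln}.

Fix $\varepsilon>0$ and $m_0$. We claim that for all large $n$, and for every $\varphi:G\to[0,1]$ vanishing outside $F_nS$, there is $m\geq m_0$ with
\begin{equation}\label{oracle}
 \lambda\frac{\varphi(F_m)}{|F_m|}\geq\frac{\varphi(F_nS)}{|F_n|}-\varepsilon.
\end{equation}
Otherwise there are counterexamples $\varphi_n$ for $n$ in an infinite set $I$. Shrinking $I$, we may assume that all ratios $\varphi_n(F_nS)/|F_n|$ lie in one interval $[\alpha,\alpha+\varepsilon/2]$. By proposition \ref{hump}, the function $\varphi=\sum_k\varphi_{n_k}1_{Q_k}$ has $d_S(\varphi)\geq\alpha$ and $\lambda d(\varphi)\leq\alpha-\varepsilon/2$. This contradiction proves the claim.

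Choose $l$ so large that
\[
 \frac{\ln(|S|/\eta)}{\eta(1-\eta)}+\frac{l+1}{(1-\eta)^2}\leq\frac{l}{(1-\eta)^3}.
\]
Put $\theta=\eta(1-\eta)^l$, and take $n$ large enough for the claim with $\varepsilon=\eta\theta$. Suppose $T_1,\dots,T_i$ have been chosen. Let $\psi_i(g)=(1-\eta)^j$ if $g\in F_nS$ lies in exactly $j$ of them, and let $\psi_i=0$ outside $F_nS$. Put $a_i=\psi_i(F_nS)/|F_n|$, so that $1\leq a_0\leq|S|$. As long as $a_i>\theta$, inequality \eqref{oracle} provides $T_{i+1}$ with $\lambda\psi_i(T_{i+1})\geq(1-\eta)a_i|T_{i+1}|$. Then
\[
 (1-\eta)a_i\leq a_{i+1}=a_i-\eta\frac{\psi_i(T_{i+1})}{|F_n|}\leq a_i\exp\left(-\frac{\eta(1-\eta)|T_{i+1}|}{\lambda|F_n|}\right).
\]
So the process stops at some $r$ with $(1-\eta)\theta<a_r\leq\theta$, and
\[
 \frac{\eta(1-\eta)}{\lambda|F_n|}\sum_i|T_i|\leq\ln\frac{a_0}{a_r}\leq\ln\frac{|S|}{\eta}+(l+1)\frac{\eta}{1-\eta}.
\]
By the choice of $l$ this is the required bound. A point covered fewer than $l$ times has weight at least $(1-\eta)^l$, and the total weight is at most $\theta|F_n|$. Hence there are at most $\eta|F_n|$ such points.
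\end{proof}

\begin{deff}
Let $W\subset G$ be finite. A set $D\subset G$ is $W$-separated if $g^{-1}g'\notin W$ for all distinct $g,g'\in D$.
\end{deff}

Colouring $0,1,2,\dots$ greedily, we get a computable colouring of $G$ in $2|W|+1$ colours whose classes are $W$-separated. For effective sequences we will need a separated set which is also evenly spread. We obtain it by the method of conditional expectations.

\begin{prop}\label{thinning}
Let $\{F_n\}$ be effective, let $W\ni e$ be finite, and put $\rho=2^{-|W|}$. Let $Y_n^1$ and $Y_n^2$ be computable sequences of finite subsets of $G$ of size $O(|F_n|)$. For every $\eta>0$ there is a decidable $W$-separated set $D$ such that, for $i=1,2$ and all large $n$,
\[
 \bigl||D\cap Y_n^i|-\rho|Y_n^i|\bigr|\leq\eta|F_n|.
\]
\end{prop}

\begin{proof}
For $\xi\in\{0,1\}^G$ let $D$ consist of those $g$ for which $\xi(g)=1$ and $\xi(gw)=0$ for all $w\in W\setminus\{e\}$. This set is $W$-separated. For uniformly random $\xi$ the number $|D\cap Y|$ has mean $\rho|Y|$. It depends on at most $|W||Y|$ bits, and each bit affects it by at most $|W|$. So the event $B_n$ that one of the two inequalities fails at $n$ has probability at most $4\exp(-c|F_n|)$, with $c>0$ independent of $n$. Choose $n_0\geq3$ such that this is at most $n^{-2}$ for $n\geq n_0$.

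For a binary string $u$ put
\[
 \Phi(u)=\sum_{n\geq n_0}\Pr(B_n\mid \xi\text{ begins with }u).
\]
Each $B_n$ is computably determined by finitely many bits, and the $n$-th term is at most $2^{|u|}n^{-2}$. Hence $\Phi(u)$ can be computed to any precision. For the empty string $\Phi<1$, and $\Phi(u)$ is the mean of $\Phi(u0)$ and $\Phi(u1)$. We can therefore compute a sequence $\xi$ all of whose prefixes have $\Phi<1$. It lies in no $B_n$ with $n\geq n_0$, since otherwise a long prefix would make the $n$-th term equal to $1$.
\end{proof}

\section{Kolmogorov complexity}\label{kolmogorov}

By $C$ we denote plain complexity. A word is a map from a finite subset of $G$ to $A$, so a description of a word includes its domain. We will use the following standard facts, see \cite{LV}.
\begin{enumerate}
\item Fewer than $2^{k+1}$ objects have complexity at most $k$.
\item A partial computable map increases complexity by at most a constant.
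\item $C(w,u_1,\dots,u_r)\leq C(w)+O\left(\sum_i(C(u_i)+1)\right)$, uniformly in $r\geq1$.
\item If a fixed algorithm enumerates a finite set $P$ from the input $u$, then $C(w)\leq\log|P|+O(C(u)+1)$ for all $w\in P$.
\end{enumerate}
By modesty, $hc(x)\leq\log|A|$ for every $x$, and $hc(x)=0$ for computable $x$. We write $\Ent$ for Shannon entropy.

\begin{prop}\label{shannon}
Every random configuration $z$ satisfies
\[
 \Ex\, hc(z)\geq\limsup_{n\to\infty}\frac{\Ent(z|_{F_n})}{|F_n|}.
\]
\end{prop}

\begin{proof}
The random variable $L_n=C(z|_{F_n})$ is at most $c|F_n|$ for a constant $c$. Given $L_n$, the word $z|_{F_n}$ takes at most $2^{L_n}$ values. Thus $\Ent(z|_{F_n})\leq\Ex L_n+\log(c|F_n|+1)$. Now apply the reverse Fatou lemma to the bounded sequence $L_n/|F_n|$.
\end{proof}

Shearer's inequality \cite{CGFS} gives the following. If subsets $\Omega_1,\dots,\Omega_r$ cover each point of a finite set $\Omega$ at least $l$ times, then every $P\subset A^\Omega$ satisfies $|P|^l\leq\prod_i|P_i|$, where $P_i$ is the set of restrictions of elements of $P$ to $\Omega_i$. The passage from such inequalities to complexity is known from \cite{HRSV}. In our case the number of sets is unbounded, and modesty pays for their description.

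\begin{prop}\label{upper}
If $\kappa(S)<\infty$, then for every $x\in A^G$
\[
 \limsup_{n\to\infty}\frac{C(x|_{F_nS})}{|F_n|}\leq\kappa(S)\,hc(x).
\]
\end{prop}

\begin{proof}
Put $\lambda=\kappa(S)$. Fix a rational $q>hc(x)$ and $0<\eta<1/2$, and take $l$ from proposition \ref{cover}. Choose $m_0$ such that for all $m\geq m_0$
\[
 C(x|_{F_m})\leq q|F_m|-1,\qquad C(F_m)+1\leq\eta|F_m|/l.
\]
For large $n$ take the list $T_1,\dots,T_r$ of proposition \ref{cover}, and let $\Omega$ be the set of points of $F_nS$ covered at least $l$ times. Let $P$ consist of the words $w\in A^\Omega$ which, for each $i$, agree on $\Omega\cap T_i$ with some word having domain $T_i$ and complexity at most $q|T_i|-1$. Then $x|_\Omega\in P$, and Shearer's inequality gives
\[
 \log|P|\leq\frac ql\sum_i|T_i|\leq\frac{q\lambda|F_n|}{(1-\eta)^3}.
\]
The set $P$ can be enumerated from $F_n,T_1,\dots,T_r$ and the fixed data $S,q,l$. By the choice of $m_0$, this input has a description of length $O(\eta\lambda|F_n|)+o(|F_n|)$. The letters of $x$ on $F_nS\setminus\Omega$ take another $O(\eta|F_n|)$ bits. So the upper limit is at most $q\lambda(1-\eta)^{-3}+O(\eta)$, with a constant independent of $\eta$. Let $\eta\to0$ and $q\to hc(x)$.
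\end{proof}

\section{Cellular automata}\label{automata}

\begin{deff}
A cellular automaton with a finite memory set $S\subset G$ and a rule $\mu:A^S\to A$ is the map $\tau:A^G\to A^G$ given by $\tau(x)(g)=\mu\bigl((x(gs))_{s\in S}\bigr)$. It is pre-injective if distinct configurations that differ at finitely many sites have distinct images. A configuration outside $\tau(A^G)$ is called a Garden of Eden configuration.
\end{deff}

Consider the set of all $s$ for which some two configurations differ only at $s$ and have images that differ at $e$. It is a memory set and is contained in every other one, so it is called the \emph{minimal} memory set. It is empty only for constant automata.

The translation $R_s(x)(g)=x(gs)$ is an automaton with memory set $\{s\}$ and inverse $R_{s^{-1}}$. If $\tau$ has a memory set $S\subset Hs$, then
\begin{equation}\label{split}
 \tau=\tau_0\circ R_s,\qquad\text{where $\tau_0$ has the memory set }Ss^{-1}\subset H.
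\end{equation}
The automata $\tau$ and $\tau_0$ have the same image, and one is pre-injective exactly when the other is.

The proof of the next proposition adapts the square property of Cartesian products of graphs, see \cite{IK}.

\begin{prop}\label{squares}
Let $\tau$ be pre-injective. Suppose that whenever two configurations differ at exactly one site, their images differ only inside one left coset of $H$. Then the minimal memory set $S$ of $\tau$ lies in one right coset of $H$.
\end{prop}

\begin{proof}
Join two configurations by an edge of direction $g$ if they differ exactly at $g$. Their images are distinct, and we label the edge by the left coset on which the images differ. No label can occur exactly once along a cycle, because the restriction of the image to that coset has to return to its initial value. Applying this to triangles, we see that the label of an edge of direction $e$ depends only on the letters outside $e$.

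Now take a square obtained by changing one letter at $e$ and one letter at $g\neq e$. Suppose its two edges of direction $e$ have different labels $K$ and $K'$. Then the remaining two edges are labelled $K$ and $K'$ in some order. Hence two opposite vertices are joined both by a path labelled $K,K$ and by a path labelled $K',K'$. Their images agree outside $K$ and also outside $K'$, so they are equal. This contradicts pre-injectivity.

Thus the label of an edge of direction $e$ does not change when one letter outside $e$ is changed. It depends only on the letters in the finite set $S^{-1}S$, so all edges of direction $e$ have the same label $uH$. For $s\in S$ there is an edge of direction $s$ along which the image changes at $e$. Shifting it on the left by $s^{-1}$, we get $s^{-1}\in uH$. Therefore $S\subset Hu^{-1}$.
\end{proof}

The following is a quantitative form of Myhill's counting argument, which is also the argument used in \cite{A12}.

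\begin{prop}\label{boundary}
Let $\tau$ be pre-injective, with a memory set $S=S^{-1}\ni e$. Then, uniformly in $x\in A^G$ and in finite $F\subset G$,
\[
 \bigl|C(\tau(x)|_F)-C(x|_F)\bigr|=O(|FS^2\setminus F|+1).
\]
In particular, a pre-injective automaton with a memory set in $H$ preserves $hc$.
\end{prop}

\begin{proof}
The word $\tau(x)|_F$ is computable from $x|_F$ and the string of letters of $x$ on $FS\setminus F$. Conversely, suppose we know $\tau(x)|_F$, the letters of $\tau(x)$ on $FS\setminus F$, and the letters of $x$ on $FS^2\setminus F$. We search for a filling of $F$ that produces the correct output on $FS$. Any two such fillings, extended by $x$ outside $F$, have equal images, because $gS\cap F=\varnothing$ for $g\notin FS$. By pre-injectivity the search returns $x|_F$. For the last assertion choose $S$ inside $H$, so that $|F_nS^2\setminus F_n|=o(|F_n|)$.
\end{proof}

We also need bijective automata that read two prescribed sites. They are supplied by the marker method, which goes back to \cite{He}.

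\begin{prop}\label{marker}
For every $t\neq e$ there is a bijective automaton whose minimal memory set contains $e$ and $t$.
\end{prop}

\begin{proof}
Take a large finite symmetric set $V\ni e,t$, put $W=V^2$, and let $p$ be a uniformly random word with domain $W\setminus\{e\}$. Call $g$ marked in $x$ if $x(gw)=p(w)$ for all $w\in W\setminus\{e\}$.

Let $u=v_1v_2\neq e$ with $v_1,v_2\in V$. Then $v_1V\subset W\cap uW$. If $e$ and $u$ are both marked in some configuration, then $p(y)=p(u^{-1}y)$ for all $y\in v_1V\setminus\{e,u\}$. Among the pairs $\{y,u^{-1}y\}$ we can choose at least $(|V|-2)/3$ disjoint ones, so this has probability at most $2^{-(|V|-2)/3}$. There are at most $|V|^2$ elements $u$. Hence for large $V$ we can fix $p$ so that in every configuration the marked sites form a $W$-separated set.

Let $\tau$ apply a fixed transposition of $A$ at every marked site. Marked sites stay marked, by separation. No new marked site $g$ appears, since $gW\setminus\{g\}$ would contain a changed site, which is still marked. So $\tau$ is an involution. Its output at $e$ clearly depends on the letter at $e$. It also depends on the letter at $t$, since changing that letter removes a mark at $e$.
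\end{proof}

\section{Entropy, asymptotic complexity and memory sets}\label{asymptotic}

\begin{deff}
The entropy of a non-empty set $X\subset A^G$ is
\[
 h(X)=\limsup_{n\to\infty}\frac{\log\bigl|\{x|_{F_n}:x\in X\}\bigr|}{|F_n|}.
\]
\end{deff}

\begin{theor}[The Garden of Eden theorem]\label{classical}
A cellular automaton over an amenable group and a finite alphabet is surjective if and only if it is pre-injective.
\end{theor}

\begin{proof}
See \cite{CMS} and \cite[theorem 5.8.1]{CAG}.
\end{proof}

\begin{prop}\label{coset eden}
If $\tau$ has a memory set in a right coset of $H$, then surjectivity, pre-injectivity and the equality $h(\tau(A^G))=h(A^G)$ are equivalent.
\end{prop}

\begin{proof}
By \eqref{split} we may assume that the memory set lies in $H$. Then $\tau$ acts on each left coset of $H$ separately, as a copy of one automaton $\tau_H$ over $H$. So $\tau$ is surjective, or pre-injective, exactly when $\tau_H$ is. Since $H$ is amenable, theorem \ref{classical} shows that these two properties are equivalent.

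Surjectivity clearly gives equal entropies. If $\tau_H$ is not surjective, then by compactness some word with a finite domain $Q\subset H$ appears at no left translate of $Q$ in any image of $\tau$. All but $o(|F_n|)$ elements $g\in F_n$ satisfy $gQ\subset F_n$. So for large $n$ the set $F_n$ contains at least $|F_n|/(2|Q|^2)$ disjoint translates of $Q$, and
\[
 h(\tau(A^G))\leq\log|A|+\frac{\log(1-|A|^{-|Q|})}{2|Q|^2}<h(A^G).\qedhere
\]
\end{proof}

\begin{prop}\label{erase}
If $\tau$ is not pre-injective, then there is $z\in A^G$ such that $hc(z)>0$ and $\tau(z)$ is computable.
\end{prop}

\begin{proof}
Take $x,x'$ with equal images whose set of differences $Q$ is finite and contains $e$. Let $S\ni e$ be a memory set and put $W=QS^{-1}S$. In a computable finite colouring with $WW^{-1}$-separated classes, some class $D$ has $d(D)>0$. The sets $gW$, $g\in D$, are disjoint. Write a copy of $x|_W$ on each of them and a fixed letter elsewhere. This gives a computable configuration $b$.

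Form $z$ by replacing each copy with a copy of $x'|_W$, independently and with probability $1/2$. If $uS$ meets $gQ$ for some $g\in D$, then $uS\subset gW$, and both copies give the same output at $u$. Otherwise $z$ and $b$ agree on $uS$. So $\tau(z)=\tau(b)$ always. Finally $\Ent(z|_{F_n})\geq|D\cap F_n|$, and proposition \ref{shannon} gives $\Ex\,hc(z)\geq d(D)>0$.
\end{proof}

The next proposition is our main tool. A change made with probability $\varepsilon$ carries about $\log(1/\varepsilon)$ bits. A single affected output site is enough to reveal almost all of them, however much information the rule destroys otherwise.

\begin{prop}\label{noise}
Let $0\leq\lambda<\infty$, and suppose that $hc(\tau(x))\leq\lambda\,hc(x)$ for all $x$. Let $b$ be a computable configuration and let $E$ be any subset of $G$. For each $g\in E$ choose a letter $a_g\neq b(g)$, and let $O_g$ be the set of sites where $\tau(b)$ changes when the single letter $b(g)$ is replaced by $a_g$. Put $V_n=\{g\in E:O_g\cap F_n\neq\varnothing\}$. Then
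\[
 \limsup_{n\to\infty}\frac{|V_n|}{|F_n|}\leq\lambda\,d(E).
\]
\end{prop}

\begin{proof}
Let $S$ be a non-empty memory set. Since $V_n\subset F_nS$, the upper limit $v$ is finite. Write $\chi(t)=-t\log t-(1-t)\log(1-t)$. Take a small $\varepsilon>0$ and independent bits $\xi_g$, $g\in E$, each equal to $1$ with probability $\varepsilon$. Let $x$ be obtained from $b$ by writing $a_g$ at every $g$ with $\xi_g=1$. The constants in $O(\varepsilon)$ below depend only on $|A|$ and $|S|$.

If $j_n$ sites of $F_n$ were changed, we can describe $x|_{F_n}$ by $F_n$, the number $j_n$, the positions of the changes and the new letters. This takes $|F_n|\chi(j_n/|F_n|)+j_n\log|A|+o(|F_n|)$ bits. By proposition \ref{lln}, $\limsup j_n/|F_n|=\varepsilon d(E)$ almost surely. So almost surely
\begin{equation}\label{input}
 hc(x)\leq\chi(\varepsilon d(E))+\varepsilon\log|A|\leq d(E)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).
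\end{equation}

Now put $Y=\tau(x)|_{F_n}$. For $g\in V_n$ choose $u\in O_g\cap F_n$, and let $Z$ be the indicator of the event $\tau(x)(u)\neq\tau(b)(u)$. It is a function of $Y$. The event $Z=1$ requires a change in $uS$, so its probability is at most $|S|\varepsilon$. The event that $\xi_g=1$ and $Z=0$ requires a change at $g$ and a second change in $uS$, so its probability is at most $|S|\varepsilon^2$. Since $\xi_g=\xi_gZ+\xi_g(1-Z)$, we get
\[
 \Ent(\xi_g\mid Y)\leq\Ent(\xi_gZ\mid Z)+\Ent(\xi_g(1-Z))\leq|S|\varepsilon+\chi(|S|\varepsilon^2)=O(\varepsilon).
\]
By independence,
\[
 |V_n|\chi(\varepsilon)=\Ent\bigl((\xi_g)_{g\in V_n}\bigr)\leq\Ent(Y)+\sum_{g\in V_n}\Ent(\xi_g\mid Y).
\]
So proposition \ref{shannon} yields $\Ex\,hc(\tau(x))\geq v\,\varepsilon\log(1/\varepsilon)-O(\varepsilon)$. Combine this with the hypothesis and \eqref{input}, divide by $\varepsilon\log(1/\varepsilon)$, and let $\varepsilon\to0$.
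\end{proof}

\begin{prop}\label{rigidity}
If $\tau$ is pre-injective and $hc(\tau(x))\leq hc(x)$ for all $x$, then the minimal memory set $S$ of $\tau$ lies in one right coset of $H$.
\end{prop}

\begin{proof}
Put $W=S^{-1}S$. For every $p\in A^W$ choose a letter $a(p)\neq p(e)$. Take a configuration extending $p$, and replace its letter at $e$ by $a(p)$. The set $O(p)\subset S^{-1}$ of sites where the image changes does not depend on the extension. By pre-injectivity it is non-empty.

Let $c:G\to L$ be a computable finite colouring with $W^{-1}W$-separated classes. It is injective on every set $gW$. For $f\in A^L$ consider the computable configuration $b=f\circ c$, and put $p_g=(b(gw))_{w\in W}$. Apply proposition \ref{noise} with $\lambda=1$, $E=G$ and $a_g=a(p_g)$. Here $O_g=gO(p_g)$, so
\[
 \bigl|\{g: g\in F_nO(p_g)^{-1}\}\bigr|\leq|F_n|+o(|F_n|).
\]
Average this over the finitely many $f$. For each fixed $g$ the word $p_g$ is uniformly distributed in $A^W$, and therefore
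\[
 |A|^{-|W|}\sum_{p\in A^W}|F_nO(p)^{-1}|\leq|F_n|+o(|F_n|).
\]
Every term of the sum is at least $|F_n|$, so every term equals $|F_n|+o(|F_n|)$. By proposition \ref{stabilizer}, each $O(p)^{-1}$ lies in a right coset of $H$, that is, $O(p)$ lies in a left coset. The letters $a(p)$ were arbitrary, so this covers every change at the site $e$, and by left equivariance every change at one site. Proposition \ref{squares} finishes the proof.
\end{proof}

For effective sequences the configuration $b$ can be adapted to the sets $F_n$. This gives an exact result which needs no pre-injectivity.

\begin{theor}\label{factor}
Let $\{F_n\}$ be an effective sequence in an infinite computable group. Let $\tau$ be a non-constant cellular automaton with minimal memory set $S$, and let $0\leq\lambda<\infty$. Then $hc(\tau(x))\leq\lambda\,hc(x)$ holds for all $x\in A^G$ if and only if $\lambda\geq\kappa(S)$.
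\end{theor}

\begin{proof}
The word $\tau(x)|_{F_n}$ is computable from $x|_{F_nS}$ and $F_n$, so sufficiency follows from proposition \ref{upper}. Suppose now that the inequality holds for all $x$, but $d_S(E_0)>\lambda d(E_0)$ for some set $E_0$.

We first replace $E_0$ by a decidable set. Choose positive rationals $\alpha<d_S(E_0)$ and $\beta>d(E_0)$ with $\alpha>\lambda\beta$. Choose $m_0$ such that $|E_0\cap F_m|\leq\beta|F_m|$ and $|F_m|\geq\log m$ for all $m\geq m_0$. Let $I$ be the set of indices $n$ for which some $B\subset F_nS$ satisfies
\[
 |B|\geq\alpha|F_n|,\qquad|B\cap F_m|\leq\beta|F_m|\quad\text{for all }m\geq m_0.
\]
The sets $E_0\cap F_nS$ show that $I$ is infinite. The second inequality is automatic once $\beta\log m\geq|B|$. Hence $I$ is decidable, and for $n\in I$ we can compute a suitable set $B_n$. Take computable $n_k$ and $Q_k$ from proposition \ref{hump}, and put $J_k=B_{n_k}\cap Q_k$ and $J=\bigcup_kJ_k$. Then
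\[
 d(J)\leq\beta,\qquad|J_k|\geq(\alpha-o(1))|F_{n_k}|.
\]
Since $g\in J_k$ implies $k<g$, the set $J$ is decidable, and the index $k$ can be computed from $g\in J$.

Let $W=(S^{-1}S)^2$ and $\eta>0$. Apply proposition \ref{thinning} with $Y_n^1=J\cap F_n$, with $Y^2_{n_k}=J_k$, and with $Y_n^2=\varnothing$ for the other $n$. The set $E=D\cap J$ is decidable and $W$-separated, and
\[
 d(E)\leq\rho\beta+\eta,\qquad|E\cap J_k|\geq(\rho\alpha-\eta-o(1))|F_{n_k}|.
\]

By minimality of $S$, for each $s\in S$ there are a word $p_s\in A^S$ and a letter $c_s$ such that writing $c_s$ at $s$ changes the value of the rule on $p_s$. For $g\in E\cap J_k$ take the least $s\in S$ for which $u=gs^{-1}$ belongs to $F_{n_k}$. Define $b(ut)=p_s(t)$ for $t\in S$, and put $a_g=c_s$. The sets $uS\subset gS^{-1}S$ are disjoint for distinct $g\in E$. Filling all other sites with a fixed letter, we obtain a computable configuration $b$.

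By construction $u\in O_g\cap F_{n_k}$, so $E\cap J_k\subset V_{n_k}$. Proposition \ref{noise} gives $\rho\alpha-\eta\leq\lambda(\rho\beta+\eta)$. Since $\rho$ does not depend on $\eta$, for small $\eta$ this contradicts $\alpha>\lambda\beta$.
\end{proof}

Along a modest F\o lner sequence no automaton increases complexity \cite{A12}. For effective sequences this property of a single automaton can take the place of amenability.

\begin{theor}\label{eden}
Let $\{F_n\}$ be an effective sequence in an infinite computable group $G$, and let $\tau$ be a cellular automaton with $hc(\tau(x))\leq hc(x)$ for all $x$. The following are equivalent:
\begin{enumerate}
\item $\tau$ is surjective;
\item $\tau$ is pre-injective;
\item $h(\tau(A^G))=h(A^G)$;
\item $\tau\circ R_t$ preserves $hc$ for some $t\in G$.
\end{enumerate}
If the sequence is increasing, one can take $t=e$.
\end{theor}

\begin{proof}
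A constant automaton satisfies none of the conditions. For any other, theorem \ref{factor} gives $\kappa(S)=1$, where $S$ is the minimal memory set. By proposition \ref{stabilizer}, $S\subset Hs$ for some $s$, and we may take $s=e$ if the sequence is increasing. The first three conditions are equivalent by proposition \ref{coset eden}. Formula \eqref{split} and proposition \ref{boundary} show that (2) implies (4) with $t=s^{-1}$. Finally, (4) implies (2) by proposition \ref{erase}.
\end{proof}

We do not know whether theorems \ref{factor} and \ref{eden} hold for all modest sequences. Our main result requires modesty only.

\begin{deff}
An automaton is aligned with $\{F_n\}$ if it has a memory set contained in $Hs$ for some $s\in N$.
\end{deff}

\begin{theor}\label{main}
Let $G$ be an infinite computable group, let $A$ be a finite alphabet with $|A|\geq2$, and let $\{F_n\}$ be any modest sequence. For a cellular automaton $\tau:A^G\to A^G$ the following are equivalent:
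\begin{enumerate}
\item $\tau$ is aligned and has no Garden of Eden configurations;
\item $\tau$ is aligned and pre-injective;
\item $\tau$ is aligned and $h(\tau(A^G))=h(A^G)$;
\item $hc(\tau(x))=hc(x)$ for all $x\in A^G$.
\end{enumerate}
If $\{F_n\}$ is a F\o lner sequence, then every automaton is aligned. Otherwise there is a bijective automaton for which {\rm(4)} fails.
\end{theor}

\begin{proof}
Conditions (1), (2) and (3) are equivalent by proposition \ref{coset eden}.

We next check that $R_s$ preserves $hc$ if and only if $s\in N$. If $s\in N$, then by \eqref{N} and proposition \ref{upper} neither $R_s$ nor its inverse increases $hc$. Conversely, suppose that $R_s$ preserves $hc$. Apply proposition \ref{noise} to $R_s$, a constant $b$ and an arbitrary $E$. Here $O_g=\{gs^{-1}\}$ and $V_n=E\cap F_ns$, so $\kappa(\{s\})=1$. The same applies to the inverse $R_{s^{-1}}$, and \eqref{N} gives $s\in N$.

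Assume (2), and write $\tau=\tau_0\circ R_s$ as in \eqref{split}, with $s\in N$. We have just seen that $R_s$ preserves $hc$, and $\tau_0$ preserves it by proposition \ref{boundary}. This proves (4).

Assume (4). By proposition \ref{erase}, $\tau$ is pre-injective. By proposition \ref{rigidity}, it has a memory set in some coset $Hs$. Write again $\tau=\tau_0\circ R_s$. Since $\tau_0$ preserves $hc$ by proposition \ref{boundary}, we have $hc(R_s(x))=hc(\tau(x))=hc(x)$ for all $x$. Hence $s\in N$, and (2) holds.

For a F\o lner sequence $H=G$, so every automaton is aligned. Otherwise take $t\notin H$. No right coset of $H$ contains both $e$ and $t$, so the bijective automaton of proposition \ref{marker} is not aligned, and (4) fails for it.
\end{proof}

\end{document}
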